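# Optimal Regret Exponents for Learning Cascaded Influence with Norm-Bounded Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cascaded influence of one user on another is the total influence of the $k$ strongest paths between them, where the influence of a path is the product of its edge weights. Zhang, Ma and Tang asked how to learn it in a changing acyclic network by monitoring $k$ paths per round. Their regret bound covers $k=1$ and an additive surrogate of the product. We treat the product itself, for every $k$. Suppose that an adaptive adversary chooses the weights subject to $\sum_e w_e^r\le1$ over the edges leaving each user, where $r\ge1$. We prove that the best exponent of the horizon $T$, among regret bounds polynomial in $k$ and the network size, is $1-1/s$. Here $s=\max\{2,r\}$ if the monitored weights are observed, and $s=r+1$ if one only sees how far a random cascade travels along each monitored path. Our algorithm C-EXP3 uses polynomially many arithmetic operations. With observed weights, known $r$, out-degree at most $d$, $N$ paths and $T\ge k\ln N$, its regret is $O\big((kT)^{1-1/s}(d\ln N\log(4kT))^{1/s}\big)$. This is optimal up to logarithmic factors in the worst case over networks of depth $K$, for horizons from $kdK$ to about $d^{K/2}/k$. A self-tuning version has a data-dependent bound for arbitrary weights in $[0,1]$.**

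## I. Introduction

A user of a social network can affect people to whom she has no link, because behavior is passed along chains of intermediaries. Measuring this indirect influence matters for viral marketing and for behavior prediction. The number of chains is exponential, their strengths change over time, and only a few can be watched at once.

Zhang, Ma and Tang [1] turned this into an online learning problem. The learner monitors $k$ paths in each round and collects the sum of their influences. It competes with the best $k$ paths in hindsight. Their algorithm E-EXP3 enumerates all paths. Its regret bound is proved for $k=1$, after the product of the weights has been replaced by a sum of rescaled logarithms.

This replacement changes the objective. Take two paths of equal length. Let one have influence $1/4$ in every round, and let the other alternate between $1$ and $1/100$. The surrogate prefers the first path, although the second carries twice as much influence.

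For the original objective, the published bounds that we know treat each of the $N$ paths as a separate arm [5], [6], [7]. They say nothing until the horizon is of order $N/k$. In this paper we determine how the difficulty depends on the amount of influence that one user can pass on.

**Challenges and the Solution.** When weights change, the average of a product is not determined by the averages of its factors, so estimating edges separately does not help. Estimating every path separately requires exploring every path.

We use the fact that the influence of a prefix bounds the influence of all its extensions. When a path is monitored too rarely to be estimated safely, we credit it with an upper bound read from a more frequently monitored prefix. The cutoff between rare and frequent is proportional to the observed influence of the prefix. This makes the cost of the overestimate *quadratic* in that influence, and no forced exploration is needed. A heavy-path decomposition then replaces a factor of the path length by a logarithm.

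**Contribution.** Call the weights *$r$-bounded* if the $r$-th powers of the weights leaving each user sum to at most one in every round. Let $d$ be the maximum out-degree and $K$ the maximum path length. We consider *weight feedback*, which is the model of [1], and the weaker *cascade feedback* of [8].

- For $r$-bounded weights we prove the bounds in Table I. The algorithms use polynomially many arithmetic operations. The bounds depend on the network only through $d$ and $K$.
- We locate the limit of square-root regret. A bound $\mathrm{poly}(k,|E|)\sqrt T$ holds for all $r$-bounded instances if and only if $r\le2$ under weight feedback, and if and only if $r=1$ under cascade feedback (Corollary 6 and Theorem 8).
- For arbitrary weights in $[0,1]$, we bound the regret of a self-tuning algorithm in terms of the influences of the prefixes (Theorem 5). For weights normalized as in the Linear Threshold model [2], this gives regret $O(k\ln N+\sqrt{k|E|T\ln N})$ on every acyclic network.

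**Table I.** Worst-case regret for $r$-bounded weights, with $\Gamma=(kT)^{1-1/s}(dK)^{1/s}$ and $T\ge kdK$. The first two upper bounds use knowledge of $r$. The lower bounds also need $T\le d^{\lfloor (K-1)/2\rfloor}/(1000k)$.

| Feedback | $s$ | Upper bound | Lower bound |
|---|---|---|---|
| Weight, $r\ge1$ | $\max\{2,r\}$ | $O\big(\Gamma\,(\ln d\,\log(4kT))^{1/s}\big)$ | $\Omega(\Gamma)$ |
| Cascade, $r=1$ | $2$ | $O\big(\Gamma\,(\ln d\,\log(4kT))^{1/2}\big)$ | $\Omega(\Gamma)$ |
| Cascade, $r>1$ | $r+1$ | $O\big(\Gamma\,(K\ln d)^{1/s}\big)$ | $\Omega(\Gamma)$ |

For $d$ edges of equal weight $w$, the case $r=1$ is the epidemic threshold $dw\le1$. The case $r=2$ is $dw^2\le1$, which has the form of the Kesten–Stigum condition [9]. Thus observing the weights permits square-root regret even when each user activates $\sqrt d$ others on average.

**Organization.** The model is set up in Section II. The algorithms and their guarantees follow in Section III, and the lower bounds in Section IV. Sections V and VI discuss earlier work and remaining questions. The Appendix contains the proofs of the lemmas.

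## II. Problem Formulation

### A. Cascaded Influence

**Definition 1. *Dynamic Influence Network.*** *The network is a known directed acyclic graph $(V,E)$ with a source $u$ and a target $v$. In round $t$, edge $e$ has an unknown weight $w_{e,t}\in[0,1]$.*

Let $\mathcal P$ be the set of paths from $u$ to $v$, and assume $N=|\mathcal P|\ge2$. We delete all vertices and edges that lie on none of these paths. Note that $\ln N\le K\ln d$.

**Definition 2. *Prefix Tree.*** *The nodes of the prefix tree are the prefixes of the paths in $\mathcal P$. The root is the empty prefix, the children of a node are its extensions by one edge, and the leaves are the paths themselves. The influence of a node $z$ is*
$$I_t(z)=\prod_{e\in z}w_{e,t}.$$

We write $z\preceq x$ if $z$ is a prefix of $x$, possibly equal to $x$. Let $d(z)$ be the number of children of $z$, with the convention $d(z)=1$ at a leaf.

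Following [1], the influence of a set of $k$ paths is the sum of their influences. This is a first-order proxy for the activation probability in the Independent Cascade model, and it is our objective throughout.

**Definition 3. *Bounded Weights.*** *For $1\le r<\infty$, the weights are $r$-bounded if $\sum_{e\text{ leaving }a}w_{e,t}^r\le1$ for every user $a$ and every round $t$.*

The condition becomes weaker as $r$ grows, and the edges that carry the weight may change in every round. It implies that $I_t(z)^r$ is at least the sum of $I_t(y)^r$ over the children $y$ of $z$. Hence
$$\sum_{z\in A}I_t(z)^r\le1\qquad\text{for every antichain }A\text{ of the prefix tree.}\tag{1}$$

### B. Partial Monitoring Setting

Fix $1\le k\le N$. In round $t$, an adversary who knows the past chooses the weights. Without seeing them, the learner chooses a set $\mathcal D_t$ of $k$ distinct paths. A node is *monitored* if it is a prefix of one of these paths. There are two kinds of feedback.

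- **Weight feedback.** The learner sees the weights of all edges on the chosen paths.
- **Cascade feedback.** Each edge is live independently with probability $w_{e,t}$. The learner sees the longest live prefix of each chosen path.

**Problem 1.** *Choose $\mathcal D_1,\dots,\mathcal D_T$ to minimize*
$$R_T=\mathbb E\Big[\max_{Q\subseteq\mathcal P,\ |Q|=k}\ \sum_{t=1}^T\sum_{x\in Q}I_t(x)-\sum_{t=1}^T\sum_{x\in\mathcal D_t}I_t(x)\Big].$$

With weight feedback, $R_T/T$ is the expected normalized regret of Problem 1 in [1]. For $r$-bounded weights we put
$$s=\max\{2,r\}\ \text{ under weight feedback},\qquad s=r+1\ \text{ under cascade feedback}.$$

To treat both models together, define the *signal* $Y_t(z)$. It is $I_t(z)$ under weight feedback, and the indicator that all edges of $z$ are live under cascade feedback. In both cases it equals one at the root, does not increase down the tree, and is seen at every monitored node.

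Let $\mathbb E_t$ denote expectation given the past and the weights of round $t$. Under this conditioning, $Y_t$ is independent of $\mathcal D_t$ and $\mathbb E_tY_t(z)=I_t(z)$. We drop the index $t$ when a single round is considered.

## III. The Proposed Algorithms

### A. Exploration-Exploitation Strategy

Our algorithm is C-EXP3, a version of EXP3 [4] that uses *certificates*, which are defined below. It has a learning rate $\eta\in(0,1/2]$ and a parameter $\rho\in[2,\infty]$.

**Sampling the Paths.** As in algorithms for multiple plays [5], [6], [10], we keep masses $p(x)\in(0,1]$ on the paths, with sum $k$. For a node $z$ let
$$p(z)=\sum_{x\in\mathcal P:\ z\preceq x}p(x),\qquad q(z)=\min\{1,p(z)\}.$$

We use systematic sampling [11]. Tile $[0,k)$ by half-open intervals of lengths $p(x)$, in depth-first order of the paths. Draw $U$ uniformly from $[0,1)$ and choose the paths whose intervals contain $U,U+1,\dots,U+k-1$. These paths are distinct because $p(x)\le1$. The paths below $z$ occupy one interval, so $z$ is monitored with probability exactly $q(z)$.

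**Heavy and Light Children.** For an internal node $z$, let $h(z)$ be a child of largest mass, with ties broken by a fixed rule. Call it *heavy* and the other children *light*, as in [13]. A light child has at most half the mass of its parent. Put
$$c(z)=\big(Y(z)^\rho-Y(h(z))^\rho\big)^{1/\rho}\quad(\rho<\infty),\qquad c(z)=Y(z)\quad(\rho=\infty).$$
This is the amount of influence that the algorithm regards as available to the light children.

**Certificates.** We classify nodes from the root downward.

1. The root is *reached*.
2. A reached internal node $z$ is *open* if $2\eta Y(z)\le p(h(z))$.
3. A child $y$ of an open node is *reached* if $2\eta Y(y)\le p(y)$.
4. A reached node that is not open is *terminal*.

Every reached node satisfies $2\eta Y(z)\le p(z)$, and the heavy child of an open node is always reached.

A certificate is a triple $(y,o,g)$ consisting of a *target* node $y$, a *witness* node $o$ and a *value* $g$. It *covers* the paths that extend its target. Certificates are issued by two rules.

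- A terminal node $z$ issues $(z,z,Y(z))$.
- An open node $z$ issues $(y,h(z),c(z))$ for each light child $y$ with $p(y)<2\eta c(z)$.

Every certificate satisfies $2\eta g\le p(o)$ and $2\eta g\le1$. Therefore
$$\eta g/q(o)\le 1/2.\tag{2}$$
The existence and value of a certificate depend only on the masses and on the signal at the prefixes of its witness. So the learner can find all certificates whose witness is monitored.

**Algorithm 1: C-EXP3**

```
Input: the network, k, learning rate η, parameter ρ
p(x) ← k/N for every path x
for t = 1, 2, ..., T do
    draw D_t from p by systematic sampling and observe the signal
    find the certificates (y, o, g) whose witness o is monitored
    σ(x) ← the largest ηg/q(o) among those covering x (0 if none)
    m(x) ← 1/(1 − σ(x))
    p(x) ← min{1, θ p(x) m(x)}, with θ > 0 making the masses sum to k
```

By (2) we have $1\le m(x)\le2$, so a suitable $\theta\le1$ exists by continuity. The form $1/(1-\sigma)$ of the multiplier corresponds to the logarithmic gain estimate of Audibert and Bubeck [12].

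**Running Time.** The masses are stored implicitly. The number of paths below a node depends only on its last vertex, and one backward pass computes these numbers in $O(|E|)$ operations.

We maintain a subtree of the prefix tree in which every node has all or none of its children, and all paths below any leaf of the subtree have equal mass. Initially it is the root alone. In each round we proceed as follows.

1. An upward pass computes the masses of the stored nodes.
2. Each sample point is located by a descent costing $O(Kd)$. Below the stored subtree, the mass of a node is the common mass of a path times the path count.
3. The children of all monitored nodes are added. There are at most $kKd$ of them.
4. Every certificate in use now has a stored target, so a downward pass computes $m$.
5. The factor $\theta$ is found by sorting the values $p(x)m(x)$ at the stored leaves.

A round thus takes $O(S\log S)$ arithmetic operations on reals, where $S=kKdT$ and a power or root counts as one operation.

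### B. Theoretical Analysis on Regret Bound

**Theorem 1.** *Let the weights be $r$-bounded. Assume weight feedback with any $r\ge1$, or cascade feedback with $r=1$. Let $T\ge k\ln N$, and set*
$$\lambda=\log_2(4kT),\qquad \varepsilon=\Big(\frac{d\lambda\ln N}{kT}\Big)^{1/s},\qquad \eta=\frac{\ln N}{2\varepsilon T},\qquad \rho=s.$$
*Then C-EXP3 satisfies*
$$R_T\le14\,(kT)^{1-1/s}\,(d\lambda\ln N)^{1/s}.\tag{3}$$

The proof uses three lemmas, which hold for every $\eta\in(0,1/2]$ and are proved in the Appendix. The first says that the update is optimistic.

**Lemma 2.** *Every path $x$ satisfies*
$$\mathbb E_t[1/m_t(x)]\le1-\eta I_t(x)\tag{4}$$
*in each of these cases: (i) $\rho=\infty$; (ii) weight feedback and $\rho$-bounded weights; (iii) cascade feedback, $1$-bounded weights and $\rho<\infty$.*

The cost of optimism in a round is the observable quantity
$$\delta_t=\Big(\frac1\eta\sum_xp_t(x)\big(m_t(x)-1\big)-\sum_{x\in\mathcal D_t}Y_t(x)\Big)_+,$$
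which lies in $[0,k/\eta]$.

**Lemma 3.** *If (4) holds in every round, then the expected regret up to any bounded stopping time $n$ is at most*
$$\frac{2k\ln N}{\eta}+\mathbb E\sum_{t\le n}\delta_t.$$

To bound $\delta_t$, we attach two numbers to each node. Let $g(z)=Y(z)$ at terminal nodes and $g(z)=c(z)$ at open nodes. Let $\beta(z)$ be the total mass of the targets of the certificates issued by $z$, except that $\beta(z)=2\eta Y(z)\le p(z)$ at a terminal leaf. Both numbers are zero at nodes that are not reached.

**Lemma 4.** *Fix the masses and the signal. Then:*

*(a) the mean of $\delta$ over the draw of $\mathcal D$ is at most $2\sum_z\beta(z)g(z)$;*

*(b) $\beta(z)\le2\eta\,d(z)g(z)$ for every node $z$;*

*(c) $\sum_{z:\,g(z)\le\varepsilon}\beta(z)g(z)\le4k\varepsilon$ for every $\varepsilon\ge0$.*

Under weight feedback, the three parts combine to give
$$\mathbb E_t\delta_t\le8k\varepsilon+4\eta\sum_{z:\ g(z)>\varepsilon}d(z)g(z)^2.\tag{5}$$

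Under cascade feedback, we compare with the constant signal $Y\equiv1$. Call a node *marked* if it is reached under that signal. This depends only on the masses. A node with $Y(z)=1$ has signal one at all its ancestors, so it is classified exactly as under $Y\equiv1$. A node with $Y(z)=0$ has $g(z)=0$.

*Proof of Theorem 1.* Since $\ln N/T\le1/k\le1$, we have
$$\varepsilon^s\ge\frac{\ln N}{kT}\ge\Big(\frac{\ln N}T\Big)^2\ge\Big(\frac{\ln N}T\Big)^s.$$
Thus $\eta\le1/2$. The right side of (3) equals $14k\varepsilon T$ and $R_T\le kT$, so we may assume $\varepsilon\le1$. Case (ii) or (iii) of Lemma 2 applies.

Fix a round and partition the prefix tree into *heavy chains*. A chain starts at the root or at a light child, called its *top*, and follows heavy children down to a leaf. Let $\mathcal H$ be the set of tops with mass at least $2\eta\varepsilon=\ln N/T$.

Suppose that $\ell$ light nodes lie on the way from the root to $y\in\mathcal H$, counting $y$ itself. Then $1/(2T)<p(y)\le k2^{-\ell}$, so $\ell$ takes at most $\lambda$ values. The tops with a given $\ell$ form an antichain. By (1),
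$$\sum_{y\in\mathcal H}I(y)^{r'}\le\lambda\qquad\text{for every }r'\ge r.\tag{6}$$
If a chain contains reached nodes, they form an initial segment of it. All of them are open except the last, which is terminal.

*Weight feedback.* On such a chain with top $y$, the sum of $g(z)^s$ telescopes to $I(y)^s$. If the chain contains a node $z$ with $g(z)>\varepsilon$, then
$$p(y)\ge p(z)\ge2\eta I(z)>2\eta\varepsilon,$$
so $y\in\mathcal H$. Hence (6) gives
$$\sum_{z:\ g(z)>\varepsilon}g(z)^2\le\varepsilon^{2-s}\sum_{z:\ g(z)>\varepsilon}g(z)^s\le\lambda\varepsilon^{2-s}.$$
Substituting into (5), we obtain
$$\mathbb E_t\delta_t\le8k\varepsilon+4\eta d\lambda\varepsilon^{2-s}=10k\varepsilon.\tag{7}$$

*Cascade feedback with $r=1$.* Now $g(z)\in\{0,1\}$, and $g(z)=0$ unless $z$ is marked. For a marked node, $\mathbb E_tg(z)$ equals $I(z)-I(h(z))$ if $z$ is open under $Y\equiv1$, and equals $I(z)$ otherwise. These means telescope along a chain to the influence of its top.

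A marked top has mass at least $2\eta\ge2\eta\varepsilon$, so it lies in $\mathcal H$. Lemma 4(a), (b) and inequality (6) give
$$\mathbb E_t\delta_t\le4\eta d\sum_z\mathbb E_tg(z)\le4\eta d\lambda.$$
Since $s=2$, inequality (7) holds again.

In both cases, Lemma 3 yields $R_T\le4k\varepsilon T+10k\varepsilon T$. □

### C. Relaxation of the Assumptions

With $\rho=\infty$, optimism holds for all weights. Since $\delta_t$ is observed, the learning rate can be tuned by doubling. We call the resulting algorithm RC-EXP3. It needs neither $r$ nor $T$.

**Algorithm 2: RC-EXP3**

```
for epochs j = 1, 2, ... do
    start C-EXP3 afresh with η = 2^(−j) and ρ = ∞
    end the epoch once the sum of its δ_t reaches 2^j · k ln N
```

For $\varepsilon\ge0$ define
$$X_t(\varepsilon)=\sum_{z:\ I_t(z)>\varepsilon}d(z)\,I_t(z)^\kappa,\qquad X(\varepsilon)=\mathbb E\sum_{t=1}^TX_t(\varepsilon),$$
where $\kappa=2$ under weight feedback and $\kappa=1$ under cascade feedback.

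**Theorem 5.** *For arbitrary weights in $[0,1]$, either kind of feedback, every $T$ and every $\varepsilon\ge0$, RC-EXP3 satisfies*
$$R_T\le20k\ln N+60\sqrt{kX(\varepsilon)\ln N}+80k\varepsilon T.$$

*Proof.* We first show that a round played with rate $\eta$ satisfies
$$\mathbb E_t\delta_t\le8k\varepsilon+4\eta X_t(\varepsilon).\tag{8}$$
Under weight feedback this follows from (5), because $g(z)=I(z)$ at reached nodes.

Under cascade feedback, let $\bar\beta$ be the function $\beta$ for the signal $Y\equiv1$. Then $\beta(z)g(z)=\bar\beta(z)Y(z)$, so $\mathbb E_t\delta_t\le2\sum_z\bar\beta(z)I(z)$. For $Y\equiv1$, each target is either terminal or not reached, while all its proper ancestors are open. The targets are therefore distinct and form an antichain, which gives $\sum_z\bar\beta(z)\le k$. Also $\bar\beta(z)\le2\eta d(z)$ by Lemma 4(b). Splitting the sum according to whether $I(z)\le\varepsilon$ proves (8).

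Put $B=k\ln N$, so that $k\le2B$. Let $\Delta_j$ be the sum of $\delta_t$ over the rounds $t\le T$ of epoch $j$. Then $\Delta_j\le(B+k)2^j\le3B2^j$. By Lemmas 2 and 3, the expected regret within epoch $j$, given that it starts, is at most $5B2^j$. The total regret is at most the sum of the regrets within the epochs.

By Markov's inequality, epoch $j+1$ starts with probability at most $\mathbb E\Delta_j/(B2^j)$. For every integer $J\ge1$, it follows from (8) that
$$R_T\le10B2^J+10\sum_{j\ge J}\mathbb E\Delta_j\le10B2^J+80k\varepsilon T+40\cdot2^{-J}X(\varepsilon).$$
Take the least $J\ge1$ with $2^J\ge\sqrt{X(\varepsilon)/B}$. Then $2^J\le2+2\sqrt{X(\varepsilon)/B}$, and the theorem follows. □

**Corollary 6.** *Under either kind of feedback, RC-EXP3 has the following guarantees.*

*(a) If the weights are $r$-bounded for some $r\ge1$, then*
$$R_T\le20k\ln N+140\,(kT)^{1-1/s}\big(d(K+1)\ln N\big)^{1/s}.$$

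*(b) Suppose that, for each user $a$ and each round, the influences of the paths from $u$ to $a$ sum to at most one. Then*
$$R_T\le20k\ln N+60\sqrt{k(|E|+1)T\ln N}.$$

*Proof.* For (a), each of the $K+1$ levels of the prefix tree is an antichain. Under both kinds of feedback, (1) gives $X_t(\varepsilon)\le d(K+1)\varepsilon^{2-s}$. Take $\varepsilon^s=d(K+1)\ln N/(kT)$.

For (b), group the prefixes by their last vertex. This gives $X_t(0)\le|E|+1$. □

The hypothesis of (b) asks only that the first-order influence of $u$ on each user be a valid probability. By induction in topological order, it holds whenever the weights entering each user sum to at most one. This is the normalization of the Linear Threshold and weighted cascade models [2].

## IV. Lower Bounds

### A. Dependence on All Parameters

**Theorem 7.** *Fix $r\ge1$ and either kind of feedback. Let $d\ge2$ and*
$$kdK\le T\le d^{\lfloor(K-1)/2\rfloor}/(1000k).$$
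*There is a network with maximum out-degree $d$ and path length $K$ on which every algorithm has*
$$R_T\ge10^{-3}(kT)^{1-1/s}(dK)^{1/s}$$
*for some $r$-bounded weight sequence fixed in advance.*

*Proof.* We use random weights and a deterministic learner. The theorem then follows by averaging.

*The network.* Take the complete $d$-ary tree of depth $K-1$ rooted at $u$, and join each of its leaves to $v$. The hypothesis forces $K\ge3$. Put
$$K_1=\lfloor(K-1)/2\rfloor,\qquad K_2=K-1-K_1,\qquad H=K_2(d-1)/2\ge dK/12.$$
Fix $M$ vertices $a_1,\dots,a_M$ at depth $K_1$, where $M$ is chosen below. Independently for each $i$, draw a uniform path $x_i$ through $a_i$ and an independent bit $b_i$ with mean $k/M$. These are the *hidden variables*.

*Tail $i$* is the part of $x_i$ after $a_i$. When it is switched on, its $K_2$ tree edges have weight one and its last edge has weight $b_i$. We use two schemes, in which all unspecified weights are zero.

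- *Static scheme.* All tails are on. Let $n(a)$ count the vertices $a_i$ in the subtree of $a$. An edge $(a,a')$ in the first $K_1$ levels with $n(a)>0$ has weight $(n(a')/n(a))^{1/r}$. The prefix ending at $a_i$ then has influence $M^{-1/r}$.
- *Rotating scheme.* In each round a fresh uniform index $i$ is drawn. The edges from $u$ to $a_i$ get weight one, and only tail $i$ is on.

Both schemes are $r$-bounded. The table below chooses a scheme and says when a tail is *exposed*. Exposure has probability $\pi$, independently of the hidden variables, the past and the learner's current choice. Given the hidden variables, $x_i$ has mean influence $\mu b_i$, and every other path has influence zero.

| Feedback | Scheme | Tail $i$ is exposed | $\pi$ | $\mu$ | $\nu$ |
|---|---|---|---|---|---|
| Weight, $r\ge2$ | static | always | $1$ | $M^{-1/r}$ | $1$ |
| Weight, $r<2$ | rotating | when it is on | $1/M$ | $1/M$ | $2$ |
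| Cascade | static | when the prefix to $a_i$ is live | $M^{-1/r}$ | $M^{-1/r}$ | $1+1/r$ |

In every row $\pi/M=\mu^s=M^{-\nu}$ and $1\le\nu\le2$. Choose $M=\lceil(4096kT/(dK))^{1/\nu}\rceil$. Since $T\ge kdK$, the number inside the ceiling is at least $64k$. Hence
$$M\ge64k,\qquad 4096\,\frac{kT}{dK}\le M^\nu\le4225\,\frac{kT}{dK}.\tag{9}$$
In particular $M\le1000kT\le d^{K_1}$, so the vertices $a_i$ exist.

*The benchmark.* For integers $n\ge0$ we have $\min\{k,n\}\ge k(1-(1-1/k)^n)$. Therefore
$$\mathbb E\min\Big\{k,\sum_ib_i\Big\}\ge k\big(1-(1-1/M)^M\big)\ge(1-1/e)k.$$
The best $k$ paths thus collect at least $0.63\,k\mu T$ in expectation.

*The learner.* Fix a round $t$. A *test* of tail $i$ is a chosen path through $a_i$, either in round $t$ or in an earlier round in which tail $i$ was exposed. The expected total number of tests is at most $\pi kT+k$.

Up to round $t$, only tests give information about the hidden variables. A test reveals at most the place where it leaves $x_i$, or the bit $b_i$ if it equals $x_i$. Call tail $i$ *solved* if some test equals $x_i$, and let $Z$ be the number of solved tails.

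Changing $b_i$ does not affect the run until tail $i$ has been solved. So the event that it is solved is independent of $b_i$. The learner's expected gain in round $t$ is therefore at most $\mu(k/M)\,\mathbb EZ$.

To bound $\mathbb EZ$, order the tests by round, with a fixed order inside each round. Consider the $j$-th branching vertex of tail $i$, for $1\le j\le K_2$. List its children in the order in which tests through this vertex first try them, and append the untried children in a fixed order. Let $U_{ij}$ be the number of children listed before the one used by $x_i$.

Fix all randomness except $x_i$. The vector $(U_{ij})_j$ determines the answer to every test of tail $i$: at the $j$-th vertex, a newly tried child is correct exactly when $U_{ij}$ others have been tried before it. The vector thus determines the run, and then $x_i$ itself. So $x_i\mapsto(U_{ij})_j$ is an injection between two sets of size $d^{K_2}$.

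It follows that $(U_{ij})_j$ is uniform on $\{0,\dots,d-1\}^{K_2}$. By symmetry, $\sum_jU_{ij}<H$ has probability at most $1/2$.

A solved tail has received at least $\sum_jU_{ij}$ tests, because each test leaves $x_i$ at most once. Using (9) and $dK\ge6$, we get
$$\frac{\mathbb EZ}M\le\frac12+\frac{\pi kT+k}{MH}\le\frac12+\frac{12}{4096}+\frac1{32}<0.54.$$
Summing over $t$ shows that $R_T\ge0.09\,k\mu T$. Finally, (9) and $s\ge2$ give $\mu\ge\frac1{65}(dK/(kT))^{1/s}$. □

Since $\ln N\le K\ln d$, Theorem 1, Corollary 6(a) and Theorem 7 together give Table I.

### B. Small Networks

The network in Theorem 7 is large. The next result shows that allowing a factor polynomial in the network size does not improve the exponent.

**Theorem 8.** *Let $k=1$. Fix $r$ and a kind of feedback with $s>2$, and let $\alpha<1-1/s$. For infinitely many $T$ there is a network with $O_{r,\alpha}(\log T)$ edges on which every algorithm has $R_T\ge T^\alpha$ for some $r$-bounded weight sequence fixed in advance.*

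*Proof.* Place $L$ stages in series, each consisting of $M\ge4$ parallel routes of two edges. The first edge of a route has weight $M^{-1/r}\xi$ for a bit $\xi$, and the second has weight one. These weights are $r$-bounded.

Under the null law, all bits in all rounds are independent and fair. Under the law planted at a path $x^*$, the bits of each round are conditioned to have an even number of zeros on $x^*$.

Any other path misses one of the $L$ bits of $x^*$, so its own bits remain independent and fair. Its feedback has the null distribution, and its mean influence is
$$\mu=(M^{-1/r}/2)^L.$$
The mean influence of $x^*$ is $2\mu$.

Let $\pi$ bound the total variation distance between the two laws of the feedback from $x^*$. Under weight feedback take $\pi=1$. Under cascade feedback we can take $\pi=\mu$, since planting only moves probability $\mu$ from failure in the last stage to success.

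Put $T=\lfloor M^L/(4\pi)\rfloor$, and let $n(x)$ count the rounds in which $x$ is chosen. Couple the planted and null runs round by round. They separate with probability at most $\pi\,\mathbb E_0n(x^*)$, where $\mathbb E_0$ refers to the null law. Hence the planted expectation of $n(x^*)$ is at most $(1+\pi T)\,\mathbb E_0n(x^*)$. Its average over $x^*$ is at most
$$(1+\pi T)\,T/M^L\le T/2.$$
So some choice of $x^*$ and of the bits forces $R_T\ge\mu T/2$.

For fixed $M$ and $L\to\infty$, the ratio $\ln(1/\mu)/\ln T$ tends to
$$\frac{r^{-1}\ln M+\ln2}{\ln M}\qquad\text{or}\qquad\frac{r^{-1}\ln M+\ln2}{(1+r^{-1})\ln M+\ln2}$$
under weight or cascade feedback, respectively. As $M\to\infty$, this limit tends to $1/s$. Fix $M$ so that it is below $1-\alpha$. Then $R_T\ge T^\alpha$ for all large $L$, and the network has $2ML=O_{r,\alpha}(\log T)$ edges. □

When $s=2$, the exponent $1/2$ cannot be improved either. Take two disjoint paths, and in each round let a fair coin decide which one has all weights one and which has all weights zero. Every learner gains $T/2$ in expectation, while the better path gains $T/2+\Omega(\sqrt T)$.

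With Corollary 6(a), this shows that $1-1/s$ is the optimal exponent among bounds polynomial in $k$ and $|E|$, for every $r\ge1$ and both kinds of feedback.

## V. Related Work

**Social Influence.** The diffusion models used here are those of Kempe, Kleinberg and Tardos [2], and the learning problem is due to Zhang, Ma and Tang [1]. Online influence maximization has been studied in stochastic [20] and adversarial [21] forms. There the learner selects seed users, whereas here it selects paths between two given users.

**Multi-armed Bandit.** György et al. [3] obtained polynomial regret for adversarial paths with additive gains, and the analysis in [1] builds on theirs. Cortes et al. [16] treat non-additive gains that are based on counting patterns. Product gains are central to combinatorial cascading bandits [8] and to the recent work of Sharon and Zhang [15]. Both assume that the edge probabilities do not change.

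Chen, Han and Wang [14] showed that adversarial nonlinear rewards under bandit feedback can force all actions to be treated as unrelated. Theorem 8 uses the same general idea of hiding one action behind matching marginals.

The closest earlier upper bound is due to Bubeck, Cohen and Li [7]. For $N$ arms whose gain vectors have total squared norm at most $L$, they obtain pseudo-regret $10\sqrt{L\log N}+20N\log T$. For $k=1$, weight feedback and $2$-bounded weights, this applies with $L=T$. It is stronger than our bound at horizons far above $N$, which is why Theorem 7 restricts $T$ from above. It is vacuous for $T\le N$, and $N$ can be exponential in $K$.

Optimistic search over prefixes appears in the open-loop planning of Bubeck and Munos [17]. They consider stochastic rewards with a known discount factor, and their rates also change when the branching factor times the squared discount crosses one. Counting the significant prefixes through a sum of squares is familiar from Kushilevitz and Mansour [19]. Podimata and Slivkins [18] refine a tree of actions against an adversary, using a known metric. In our setting the upper bounds on subtrees change in every round and must themselves be estimated from the monitored paths.

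## VI. Conclusions

We determined the optimal regret exponent for learning the $k$ most influential paths under adversarial $r$-bounded weights, and attained it with polynomially many arithmetic operations. Within this family, square-root regret extends to $\sum_ew_e^2\le1$ when weights are observed, and to $\sum_ew_e\le1$ when only cascades are observed.

Logarithmic gaps remain in the first two rows of Table I. A gap of order $(K\ln d)^{1/s}$ remains for cascade feedback with $r>1$. Our results concern the sum of path influences and do not cover the exact Independent Cascade activation probability.

## VII. Appendix

### Proof of Lemma 2

Fix the signal. If $(y,o,g)$ covers $x$, then $\sigma(x)\ge\eta g/q(o)$ whenever $o$ is monitored, which happens with probability $q(o)$. So the mean of $1/m(x)=1-\sigma(x)$ is at most $1-\eta g$.

Let $G$ be the largest value of a certificate covering $x$, or zero if there is none. It suffices to prove $\mathbb E_tG\ge I(x)$.

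*Cases (i) and (ii).* Here $c(z)\ge Y(y)$ for every light child $y$ of $z$. In case (ii) this follows from $I(y)^\rho+I(h(z))^\rho\le I(z)^\rho$.

Let $y$ be the first node on $x$ that is not open. It exists because leaves are not open. If $y$ is reached, then it is terminal and $G\ge Y(y)\ge Y(x)$.

Otherwise its parent $z$ is open. The node $y$ is light, since $h(z)$ is reached. Moreover $p(y)<2\eta Y(y)\le2\eta c(z)$, so $z$ issues a certificate with target $y$. Again $G\ge c(z)\ge Y(x)$, and we take expectations.

*Case (iii).* Let $y$ be the first node on $x$ that is not open under $Y\equiv1$. This node does not depend on the actual signal. If $y$ is marked, then it is terminal whenever $Y(y)=1$. So $G\ge Y(y)$, and $\mathbb E_tG\ge I(y)\ge I(x)$.

Otherwise $y$ is a light child of a node $z$ that is open under $Y\equiv1$, and $p(y)<2\eta$. Whenever $Y(z)=1$ and $Y(h(z))=0$, the node $z$ is open and issues a certificate of value one with target $y$. Since the weights are $1$-bounded,
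$$\mathbb E_tG\ge I(z)-I(h(z))\ge I(y)\ge I(x).\qquad\square$$

### Proof of Lemma 3

We begin with the standard inequality for capped multiplicative weights. Consider one update $p'=\min\{1,\theta pm\}$, and put
$$\gamma(x)=\ln\frac{\theta p(x)m(x)}{p'(x)}.$$
This is nonnegative, and it vanishes unless $p'(x)=1$. For any set $Q$ of $k$ paths,
$$
\begin{aligned}
\sum_{x\in Q}\ln\frac{p(x)m(x)}{p'(x)}
&=\sum_{x\in Q}\gamma(x)-k\ln\theta\\
&\le\sum_xp'(x)\big(\gamma(x)-\ln\theta\big)\\
&=\sum_xp'(x)\ln\frac{p(x)m(x)}{p'(x)}\ \le\ \sum_xp(x)\big(m(x)-1\big).
\end{aligned}
$$
The last step uses $\ln a\le a-1$ and $\sum_xp'(x)=\sum_xp(x)$. Sum over $t\le n$ and use $p_{n+1}(x)/p_1(x)\le N$. This gives
$$\sum_{x\in Q}\sum_{t\le n}\ln m_t(x)\le k\ln N+\eta\sum_{t\le n}\Big(\sum_{x\in\mathcal D_t}Y_t(x)+\delta_t\Big).\tag{10}$$

Next let $A_n(x)=\sum_{t\le n}\big(\eta I_t(x)-\ln m_t(x)\big)$. By (4) and $e^a(1-a)\le1$, the process $e^{A_n(x)}$ is a supermartingale starting at one. Optional stopping and Jensen's inequality give
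$$\mathbb E\max_xA_n(x)\le\ln\sum_x\mathbb E\,e^{A_n(x)}\le\ln N.$$

Add $\sum_{x\in Q}A_n(x)\le k\max_xA_n(x)$ to (10), maximize over $Q$, and take expectations. The event $\{t\le n\}$ is determined before round $t$, and
$$\mathbb E_t\sum_{x\in\mathcal D_t}Y_t(x)=\mathbb E_t\sum_{x\in\mathcal D_t}I_t(x).$$
Dividing by $\eta$ proves the lemma. □

### Proof of Lemma 4

*(a)* Let $O(o)$ indicate that $o$ is monitored. For a certificate $(y,o,g)$, write $a=\eta g/q(o)\le1/2$. Bounding the maximum in the update by a sum gives
$$\frac1\eta\sum_xp(x)\big(m(x)-1\big)\le\sum_{(y,o,g)}O(o)\,\frac{p(y)\,g}{q(o)(1-a)}.$$

For the certificate issued by a terminal leaf $x$, we have $p(y)=q(o)=p(x)$. Its term is at most $O(x)Y(x)(1+2a)$. The part $O(x)Y(x)$ is cancelled by the sum subtracted in $\delta$. The remainder has mean $2\eta Y(x)^2=\beta(x)g(x)$.

Every other term has mean at most $2p(y)g$. All remaining terms are nonnegative, so their sum also bounds the positive part defining $\delta$. Grouping the certificates by the node that issues them proves (a).

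*(b)* At a terminal leaf there is equality. At an internal terminal node,
$$\beta(z)=p(z)\le d(z)\,p(h(z))<2\eta\,d(z)Y(z).$$
At an open node, each of the at most $d(z)$ targets has mass below $2\eta c(z)$.

*(c)* The left side is at most $\sum_xp(x)F(x)$, where $F(x)$ is the total value of the certificates of value at most $\varepsilon$ that cover $x$. It suffices to show $F(x)\le4\varepsilon$.

At most one of these certificates comes from a terminal node. The others come from open nodes. List their targets as $y_1,y_2,\dots$ from the root downward, with values $g_1,g_2,\dots$. Then $p(y_1)<2\eta g_1\le2\eta\varepsilon$. Each target is light, so $p(y_{j+1})\le p(y_j)/2$.

The parent of $y_{j+1}$ is open and has $y_j$ as a prefix. Hence $y_j$ is reached, and
$$g_{j+1}\le Y(y_j)\le\frac{p(y_j)}{2\eta}\le2^{1-j}\varepsilon.$$
Thus $\sum_jg_j\le3\varepsilon$, and $F(x)\le4\varepsilon$. □
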